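# The sample cost of learning without negative examples

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper firstly converts an arbitrary learner from labelled examples into a learner from positive examples, secondly determines how many examples such a conversion needs, and thirdly bounds its computational cost. The setting is that of Muggleton's positive-only compression. Positive examples are drawn from the instance distribution restricted to the target, and the learner either knows that distribution or has enough unlabelled draws from it. Error is measured relative to the probability of the target.

Suppose that a learner reaches error $\epsilon\le 1/4$, with probability at least $1/2$, from a random labelled sample containing on average at most $k$ positive examples, however many negative ones accompany them. We show that, for fixed $\eta>0$ and fixed confidence, $O((k+1/\epsilon)\log(1/\epsilon))$ positive examples suffice for error $(1+\eta)\epsilon/(1-\epsilon)^2$. Nothing is assumed about the hypothesis language or the prior. In the worst case over priors and known instance distributions, coming within a factor 2 of the labelled error at constant confidence takes $\Theta(k\log\min(k,1/\epsilon))$ positive examples. The conversion calls the given learner exponentially often, which is unavoidable when that learner is a black box.

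**Keywords:** Learning, positive data, generality, compression, unlabelled data, sample complexity, inductive logic programming.

## 1 Introduction

Many tasks for which Inductive Logic Programming (ILP) was designed supply examples of one sign only. A corpus lists sentences and is silent about non-sentences. Gold [6] showed that such data, presented in arbitrary order, do not suffice to identify the regular languages.

In the paper which introduced Progol, Muggleton [14, Section 4.2] proposed a statistical way round this obstacle. Instances are drawn at random, the negative ones are withheld, and the learner weighs the size of a hypothesis against its generality. Behind the proposal lies a basic question. How much does a learner lose when the negative examples are taken away?

Four lines of work bear on this question.

1. Trading description length against generality,
2. choosing a least general hypothesis from a class of finite VC dimension,
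3. simulating statistical queries and
4. running a learner on every labelling of an unlabelled sample.

The first three restrict the prior, the hypothesis class or the learner. The fourth is general, but multiplies the sample size by the reciprocal of the error.

This paper shows that the cost in positive examples is at most logarithmic, and that the logarithm is sometimes necessary. The upper bound compares two learners target by target. It applies to any labelled learner, on every target and distribution for which that learner's median error is at most a quarter of the probability of the target. As in [14], access to the instance distribution is assumed. The result concerns sample size and does not give polynomial running time.

Section 2 fixes the setting and Section 3 reviews the four approaches. Sections 4 to 6 develop the conversion, whose guarantee is Theorem 12. Lower bounds are proved in Section 7, and Section 8 combines the two sides. Appendix A contains two standard estimates and Appendix B the algorithm.

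## 2 Logical and statistical setting

Let $X$ be a countable set of instances, such as the ground atoms of a target predicate, and let $G$ be a probability distribution on $X$. A theory is identified with the set of instances which it entails together with the background knowledge. Thus the target $T$ and all hypotheses are subsets of $X$.

**Definition 1 Generality and relative error.** *The generality of $H$ is $g(H)=\sum_{x\in H}G(x)$. For a target with $g(T)>0$, the errors of omission and commission and the relative error of $H$ are*

$$om(H)=\frac{g(T\setminus H)}{g(T)},\qquad com(H)=\frac{g(H\setminus T)}{g(T)},\qquad \rho(H)=om(H)+com(H).$$

The usual, or absolute, error is $g(T)\rho(H)$. The empty hypothesis has relative error 1.

**Definition 2 Learners.** *A labelled learner $A$ with sample size $m$ is a possibly randomised map from sequences of $m$ labelled instances to hypotheses. It must return a hypothesis even when the labels are wrong. Its performance on $(G,T)$ is measured on a genuine sample, meaning $m$ independent draws from $G$ labelled by $T$.*

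*A positive-only learner receives positive examples, which are independent draws from $G$ conditioned on $T$. It may also make unlabelled draws from $G$. It is not told how many negative instances were withheld.*

Some knowledge of $G$ is needed, since without it random presentation does not remove Gold's obstacle [1]. The next example shows why relative error is the appropriate measure.

**Example 3 Absolute error cannot always be matched.** Let $G$ be uniform on a large finite $X$ and let $\gamma$ be small. The target is either $X$ or a random subset of size $\gamma|X|$. A labelled learner can return $X$ if its first example is positive and $\emptyset$ otherwise. In both cases its absolute error is at most $\gamma$ with probability at least $1-\gamma$.

For any fixed number of positive examples, the two distributions of examples become indistinguishable as $|X|$ grows. A positive-only learner therefore returns $H$ with $g(H)\ge1/2$ with nearly the same probability in both cases. In one of them its absolute error is at least $1/2-\gamma$ with probability at least $1/2-o(1)$.

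In this example the labelled learner does no better on the rare target than the empty hypothesis does. The condition on relative error in Theorem 12 excludes such cases.

## 3 Earlier approaches

### 3.1 Size against generality

Muggleton [14] scores a hypothesis which covers $n$ positive examples by $2^{-|H|}(1-g(H))^n$, where $|H|$ is its description length. A Bayesian score was later derived in [15]. For a restricted family of priors it has expected error $O((\log n)/n)$, close to the corresponding bound for labelled data. Minimum message length has since been used for the same purpose [16].

The comparison in [15] is between two upper bounds. It leaves open whether a labelled learner which does much better than its bound can be matched.

### 3.2 Restricted classes and learners

Liu, Lee, Yu and Li [12] choose a hypothesis which covers the positive examples and as few unlabelled instances as possible. For a class of VC dimension $d$ they obtain absolute error $\epsilon$ from $O((d/\epsilon)\log(1/\epsilon))$ examples of each kind. Recent work gives further finite-sample bounds [13] and allows imperfect unlabelled data [10]. These bounds are in terms of the dimension of the class, and do not inherit what a particular learner achieves on a favourable distribution.

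Denis [4] converts statistical query learners into learners from positive and unlabelled data, given a lower bound on $g(T)$. His conversion is efficient, but applies only to learners of that form.

### 3.3 Trying every labelling

Benedek and Itai [2] generate candidate hypotheses by running a learner on all labellings of a sample. Hopkins, Kane, Lovett and Mahajan [8] develop this into a general reduction between learning models. Applied to the present problem it gives $2^m$ candidates. The standard bound for choosing among them to accuracy $\epsilon$ is of order $m/\epsilon$ positive examples.

We start from this construction, which has two sources of waste.

1. **Rare targets.** When $g(T)$ is small, $m$ is far larger than the expected number $k$ of positive examples. Section 4 describes a labelling by only $O(k)$ integers.
2. **Implausible labellings.** A hypothesis of relative error $r$ mislabels about $rk$ instances of a fresh sample. For $r\ge\epsilon$, listing these exceptions takes about $rk\log(1/\epsilon)$ bits. Choosing among such lists to accuracy $r/2$ takes about $k\log(1/\epsilon)$ examples, since $r$ cancels. Section 6 halves the error repeatedly in this way, using the same positive examples each time.

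The cancellation is an instance of the principle of Le Cam [9] and Birgé [3] that local entropy governs estimation. Labelling fresh data with the current hypothesis is familiar as self-training [17], and the pooling in the next section is borrowed from group testing [5]. We know of no earlier conversion of arbitrary learners with logarithmic overhead.

## 4 Reconstructing a labelled sample

Fix a labelled learner $A$ with sample size $m$, and an integer $k$ with $1\le k\le m$ and $mg(T)\le k$. The choice $k=m$ is always valid.

**Definition 4 Blocks and reserves.** *A reserve is a list of $8k$ positive examples. A block $Z$ consists of independent unlabelled draws from $G$, divided into groups, together with the randomness for one shuffle and one run of $A$.*

1. *If $m\le2k$, the block has $m$ groups of one draw each.*
2. *If $m>2k$, let $b=\lfloor m/2k\rfloor$ and $p=\lceil m/b\rceil$. The block has $p$ main groups, each of size at most $b$ and of total size $m$, and $16p$ spare groups of size $b$.*

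*For a set $H$, the count vector $N_Z(H)$ lists how many draws of each group lie in $H$.*

In the second case $m/4k\le b\le m/2$, so $p\le4k$ and $pb\le 3m/2$. Hence every block has at most $68k$ groups and at most $25m$ draws.

**Definition 5 Reconstruction.** *Let $Z$ be a block, $w$ a reserve and $\tau$ a vector of non-negative integers indexed by the groups of $Z$. Then $H(Z,w,\tau)$ is the output of $A$ on the following sample.*

1. *If $m\le 2k$, label a draw positive exactly when its entry in $\tau$ is non-zero.*
2. *If $m>2k$, let $t$ be the sum of $\tau$ over the main groups. Take the first $t$ members of $w$, labelled positive. Take the first $m-t$ draws from the spare groups whose entry in $\tau$ is zero, labelled negative. Shuffle these $m$ examples. If this cannot be done, use the main draws, all labelled negative.*

Note that in the second case $\tau$ need not say where the positive instances lie within a group. Real positive examples take their place.

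**Lemma 6 Correctness of reconstruction.** *Suppose that $A$ has relative error at most $\alpha$ on $(G,T)$ with probability at least $1/2$. Call a reserve $w$ good if*

$$\Pr_Z[\rho(H(Z,w,N_Z(T)))\le\alpha]\ge 1/8 .$$

*A random reserve is good with probability at least $1/8$.*

**Proof.** If $m\le2k$ then $\tau=N_Z(T)$ gives a genuine sample, so every reserve is good.

Let $m>2k$, so that $g(T)<1/2$. Imagine first that the reserve and the sequence of spare groups are infinite. With $\tau=N_Z(T)$, the number $t$ is binomial with parameters $m$ and $g(T)$. The draws in spare groups of count zero are independent, with distribution $G$ conditioned on $X\setminus T$. These draws, the number $t$ and the reserve are mutually independent. The shuffled sample therefore has exactly the distribution of a genuine sample.

The finite construction agrees with the infinite one unless $t>8k$, or fewer than $p$ of the $16p$ spare groups have count zero. The mean of $t$ is at most $k$. A spare group has count zero with probability at least $1-bg(T)\ge1/2$, so the mean wait for $p$ such groups is at most $2p$. By Markov's inequality each exception has probability at most $1/8$.

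Thus the relative error is at most $\alpha$ with probability at least $1/4$ over $Z$ and $w$. This probability is at most $\Pr[w\text{ is good}]+1/8$, which completes the proof. □

## 5 Generality and coverage

Hypotheses are compared using a test set of $n$ positive examples and a sample $U$ of $u$ unlabelled draws. Let $cov(H)$ be the fraction of the test set in $H$, and $\hat g(H)$ the fraction of $U$ in $H$. When $G$ is known one may take $\hat g=g$ instead.

**Definition 7 Generality ratio.** *$Q(H)=\hat g(H)/cov(H)^2$ if $cov(H)\ge1/2$, and $Q(H)=\infty$ otherwise.*

Apart from the cut-off, this is the reciprocal of a criterion of Lee and Liu [11]. It can be computed without knowing $g(T)$.

The following quantities are used only in the analysis. Write $x=om(H)$, $y=com(H)$ and $\hat x=1-cov(H)$. Let $\nu$, $\tilde x$ and $\tilde y$ be the numbers of draws of $U$ in $T$, $T\setminus H$ and $H\setminus T$ respectively, each divided by $ug(T)$. If $\hat g=g$, put $\nu=1$, $\tilde x=x$ and $\tilde y=y$. Note that $\nu$ is the same for all $H$. Let $S(H)=Q(H)/g(T)$. When $\hat x\le 1/2$,

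$$S(H)=\frac{\nu-\tilde x+\tilde y}{(1-\hat x)^2}.$$

Fix $\theta$ with $0<\theta\le1/1024$.

**Definition 8 Accurate measurement.** *For $0<s\le1$, the hypothesis $H$ is $s$-accurate if*

$$|\hat x-x|\le\theta(x+s),\qquad|\tilde x-x|\le\theta(x+s),\qquad|\tilde y-y|\le\theta(y+s).$$

Suppose that $ug(T)\ge n$ or $\hat g=g$. By Lemma 20 in Appendix A, a fixed $H$ satisfies

$$\Pr[H\text{ is not }s\text{-accurate}]\le6\exp(-\theta^2sn/3).\tag{1}$$

**Lemma 9 Ratio and error.** *Suppose that $|\nu-1|\le\theta$ and that $H$ is $s$-accurate.*

1. *$S(H)-\nu\ge(1-26\theta)\rho(H)-26\theta s$.*
2. *If $\rho(H)\le\alpha\le\min(s,1/4)$, then $S(H)-\nu\le\alpha/(1-\alpha)^2+96\theta s$.*

**Proof.** Write $\rho=\rho(H)$. Part 1 is trivial if $\hat x>1/2$. In part 2 we have $\hat x\le\alpha+2\theta\le1/2$. So assume $\hat x\le1/2$. Then

$$S(H)-\nu=\frac{\hat x(1-\hat x)+\tilde y+E}{(1-\hat x)^2},\qquad E=(\nu-1)(2\hat x-\hat x^2)+(\hat x-\tilde x).$$

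Accuracy gives $\hat x\le2(x+s)$ and $|\hat x-\tilde x|\le2\theta(x+s)$. Hence $|E|\le6\theta(\rho+s)$. Accuracy also gives $|\hat x+\tilde y-\rho|\le2\theta(\rho+s)$. Therefore

$$S(H)-\nu\ge\hat x+\tilde y-4|E|\ge\rho-26\theta(\rho+s),$$

which is part 1.

In part 2 the numerator is at most $\rho+8\theta(\rho+s)\le\alpha+16\theta s$. On $[0,1/2]$ the function $(1-z)^{-2}$ is increasing, is at most 4, and has derivative at most 16. So $(1-\hat x)^{-2}\le(1-\alpha)^{-2}+32\theta$, and

$$S(H)-\nu\le\frac{\alpha}{(1-\alpha)^2}+32\theta\alpha+64\theta s .$$

Since $\alpha\le s$, this completes the proof. □

## 6 Searching lists of exceptions

**Definition 10 Parameters.** *Let $0<\epsilon\le1/4$ and $0<\eta,\delta\le1$. Round $\epsilon$ down so that $\epsilon=2^{-L}$ for an integer $L$. Put*

$$\theta=\frac{\eta}{1024},\qquad\Lambda=\left\lceil\ln\frac8\delta\right\rceil,\qquad K=k+\frac{\Lambda}{\epsilon},\qquad n=\left\lceil\frac{1000K\ln(1/\epsilon)}{\theta^2}\right\rceil,\qquad r_j=2^j\epsilon .$$

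The search draws $8\Lambda$ reserves, the test set and $U$ once, at the start. It then runs rounds $j=L,L-1,\dots,0$. It maintains a current hypothesis, which is initially empty. Round $j$ uses $8(j+\Lambda)$ fresh blocks.

**Definition 11 Candidates and scores.** *Let $C$ be the current hypothesis on entering round $j$. The candidates of round $j$ are the hypotheses $H=H(Z,w,\tau)$, where $Z$ is a block of that round, $w$ is any of the reserves and*

$$\|\tau-N_Z(C)\|_1\le50Kr_j .$$

*The score of such a candidate is $(1+52\theta r_j)\,Q(H)$.*

After each round the current hypothesis becomes a candidate of least score among all rounds so far. The procedure is Algorithm 22 in Appendix B.

As in positive-only compression, the score weighs size against generality. Here the size charged for is the permitted length of a list of exceptions to the current hypothesis. The description length of the hypothesis itself plays no part.

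### 6.1 Correctness

**Theorem 12 Correctness of Algorithm 22.** *Let $A$ be any labelled learner with sample size $m$, let $1\le k\le m$ be an integer, and let the parameters be as in Definition 10. Algorithm 22 uses*

$$n+64k\Lambda=O\!\left(\frac1{\eta^2}\Big(k+\frac{\Lambda}{\epsilon}\Big)\ln\frac1\epsilon+k\Lambda\right)$$

*positive examples. Let $G$, $T$ and $0\le\alpha\le1/4$ be such that*

1. *$0<mg(T)\le k$,*
2. *$A$ has relative error at most $\alpha$ on $(G,T)$ with probability at least $1/2$, and*
3. *either $\hat g=g$ or $u\ge n/g(T)$.*

*Then with probability at least $1-\delta$ the algorithm returns an output $H$ of $A$ with*

$$\rho(H)\le(1+\eta)\max\left(\frac{\alpha}{(1-\alpha)^2},\ \epsilon\right).$$

*The algorithm is not given $\alpha$.*

**Proof.** Let $\beta=\alpha/(1-\alpha)^2$, so that $\alpha\le\beta\le4/9$. Let $j^*$ be the least $j\ge0$ with $r_j\ge2\beta$. Since $r_L=1$, we have $j^*\le L$. Put $r^*=r_{j^*}$ and $s_j=\max(r_j,r^*)$. Then

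$$2\beta\le s_j\le1,\qquad r^*\le\max(\epsilon,4\beta),\qquad Ks_j\ge2^j\Lambda.\tag{2}$$

Regard all blocks as drawn in advance. Let $\mathcal C_j$ be the set of hypotheses $H(Z,w,\tau)$ in which $Z$ is a block of round $j$, $w$ is one of the reserves and

$$\|\tau-N_Z(T)\|_1\le100Ks_j .$$

The candidates of round $j$ depend on the test set, through the current hypothesis. The set $\mathcal C_j$ depends on neither the test set nor $U$. This is what permits the same test data to serve in every round.

We bound the failure probabilities of four events, using $\sum_{j\ge0}\exp(-2^j\Lambda)\le2e^{-\Lambda}$.

**(a)** *In every round some block $Z$ and some reserve $w$ satisfy $\rho(H(Z,w,N_Z(T)))\le\alpha$.*

By Lemma 6, the probability that no reserve is good is at most $(7/8)^{8\Lambda}\le e^{-\Lambda}$. Given a good reserve, all blocks of round $j$ fail with probability at most $e^{-j-\Lambda}$. So (a) fails with probability at most $3e^{-\Lambda}$.

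**(b)** *For every $j$, if the hypothesis $C$ entering round $j$ has $\rho(C)\le s_j$, then $\|N_Z(C)-N_Z(T)\|_1\le50Ks_j$ for all blocks $Z$ of that round.*

The blocks of round $j$ are independent of $C$. The distance is at most the number of draws of $Z$ on which $C$ and $T$ differ. Given $C$, this number is binomial with mean at most $25mg(T)s_j\le25Ks_j$. By Lemma 20 and (2), round $j$ fails with probability at most

$$16(j+\Lambda)\exp(-25Ks_j/3)\le\exp(-2^j\Lambda).$$

So (b) fails with probability at most $2e^{-\Lambda}$.

**(c)** *For every $j$, every member of $\mathcal C_j$ is $s_j$-accurate.*

Put $\lambda=\ln(1/\epsilon)\ge1$. Apply Lemma 21 with $z=\epsilon$, and note that $\epsilon k\le Ks_j$. The number of vectors $\tau$ for each block is at most

$$\exp(100Ks_j\lambda+204\epsilon k)\le\exp(304Ks_j\lambda).$$

There are $64\Lambda(j+\Lambda)$ pairs $(Z,w)$, and $384\Lambda(j+\Lambda)\le\exp(8Ks_j)$ by (2). Condition on the blocks and reserves and apply (1). Round $j$ fails with probability at most

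$$\exp(312Ks_j\lambda-\theta^2s_jn/3)\le\exp(-Ks_j)\le\exp(-2^j\Lambda).$$

So (c) fails with probability at most $2e^{-\Lambda}$.

**(d)** *$|\nu-1|\le\theta$.*

By Lemma 20 this fails with probability at most $2\exp(-\theta^2n/3)\le e^{-\Lambda}$.

All four events hold with probability at least $1-8e^{-\Lambda}\ge1-\delta$. Assume that they do. We show by downward induction on $j$ that the hypothesis entering round $j$ has relative error at most $s_j$, and that the hypothesis $H$ leaving it satisfies

$$\rho(H)\le\beta+\eta s_j/4.\tag{3}$$

The empty hypothesis enters round $L$ with relative error $1=s_L$. Suppose that the entry condition holds for all rounds $i\ge j$.

First consider any candidate $H'$ of a round $i\ge j$. By (b) and the triangle inequality, $H'\in\mathcal C_i$. By (c) it is $s_i$-accurate. Part 1 of Lemma 9 gives $S(H')\ge1-27\theta\ge1/2$, and so $52\theta r_iS(H')\ge26\theta r_i$. Since $s_i-r_i\le r^*$, part 1 also gives

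$$(1+52\theta r_i)S(H')-\nu\ge(1-26\theta)\rho(H')-26\theta r^*.\tag{4}$$

Next consider round $l=\max(j,j^*)$, for which $r_l=s_l=s_j$. By (b), the true count vector of every block of this round is among those tried. By (a), some candidate $H^*$ of round $l$ has $\rho(H^*)\le\alpha$. It is $s_j$-accurate, so part 2 of Lemma 9 gives $S(H^*)\le\nu+\beta+96\theta s_j\le2$. Hence

$$(1+52\theta r_l)S(H^*)-\nu\le\beta+200\theta s_j.\tag{5}$$

The hypothesis $H$ leaving round $j$ scores no more than $H^*$. Dividing both scores by $g(T)$ and using (4) and (5),

$$(1-26\theta)\rho(H)\le\beta+226\theta s_j .$$

As $\beta\le s_j/2$ and $\theta\le1/1024$, this gives $\rho(H)\le s_j$. Substituting back gives $\rho(H)\le\beta+252\theta s_j$, which implies (3).

It remains to check the entry condition for round $j-1$ when $j\ge 1$. If $j>j^*$ then $s_j=r_j\ge4\beta$, and (3) gives $\rho(H)\le r_j/2=s_{j-1}$. If $j\le j^*$ then $\rho(H)\le s_j=s_{j-1}$. This proves the step.

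Finally $s_0=r^*$. By (2) and (3), the returned hypothesis has $\rho(H)\le\beta+\eta\max(\beta,\epsilon)$, which completes the proof. □

### 6.2 Cost and scope

**Remark 13 Other resources.** *Besides $U$, Algorithm 22 makes $O(mL(L+\Lambda))$ unlabelled draws. It calls $A$ at most $e^{O(K)}$ times.*

**Proof.** There are $O(L(L+\Lambda))$ blocks, each of at most $25m$ draws. By Lemma 21 with $z=1/2$, each pair of a block and a reserve gives $e^{O(K)}$ candidates. Also $L,\Lambda\le K$. □

**Remark 14 Random labels.** *Theorem 12 also holds when the label is a random function of the instance, with $T$ read as the event that the label is positive.*

**Proof.** Apply the theorem on $X\times\{0,1\}$ with target $X\times\{1\}$, letting $A$ and its hypotheses ignore the second coordinate. The algorithm examines instances only through $A$ and its hypotheses, so it never reads that coordinate. □

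Note that $T$ need not belong to the language of $A$, and that the returned hypothesis always does. Thus $A$ may be a resource-bounded ILP system such as Progol, with recursion and intensional background knowledge. Its accuracy transfers under the conditions of the theorem, whether or not there is any theory explaining that accuracy.

**Example 15 A sparse language.** Let $G$ be uniform on binary strings of length $2\ell$, and suppose that a fraction $2^{-\ell}$ of them are grammatical. A labelled sample with $k$ sentences on average contains about $k2^{\ell}$ non-sentences. Suppose it yields relative error $\epsilon\le1/10$ with probability at least $1/2$. At constant confidence, $O((k+1/\epsilon)\log(1/\epsilon))$ sentences then yield relative error $2\epsilon$. This number does not depend on $\ell$, although the number of unlabelled strings generated by the learner does.

## 7 Lower bounds

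### 7.1 Number of examples

A single negative example reveals a missing fact. Positive examples reveal it only when nearly all the other facts have been seen. The coupon collector's argument makes this precise.

**Theorem 16 Missing facts.** *Let $d\ge1$ and $q\ge2$. Let $G$ be uniform on $d$ rows of $q+1$ ground atoms each. Let $T$ omit one atom from each row, uniformly and independently.*

1. *A labelled learner with $m=10d(q+1)$, so that $mg(T)=10dq$, has expected relative error at most $e^{-10}/q$. If $d=1$ it is exactly correct with probability at least $1-e^{-10}$.*
2. *Every positive-only learner with $n\le\frac14dq\ln q$ examples has $\Pr[\rho\le1/(2q)]\le12/\sqrt q$, even if it knows $G$ and the prior.*

**Proof.** For part 1, return all atoms except those seen with a negative label. Each omitted atom remains unseen with probability at most $e^{-10}$, and then contributes $1/(dq)$ to the relative error.

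For part 2, fix a row and let $V$ be the number of its positive atoms which do not occur among the examples. The mean of $V$ is

$$\mu=q\Big(1-\frac1{dq}\Big)^n\ge qe^{-2n/(dq)}\ge\sqrt q .$$

The events that two given atoms are unseen are negatively correlated, so the variance of $V$ is at most $\mu$. By Chebyshev's inequality $\Pr[V<\mu/2]\le4/\mu$.

All targets containing the examples have the same likelihood. Given the examples, the omitted atom is therefore uniform among the $V+1$ unseen atoms of its row. The learner is correct on the whole row with probability at most

$$\mathbb E\left[\frac1{V+1}\right]\le\frac4\mu+\frac2\mu\le\frac6{\sqrt q}.$$

If $\rho\le1/(2q)$ then at most $d/2$ atoms are misclassified, so at least half of the rows are correct. Markov's inequality completes the proof. □

These targets form a class of VC dimension $d$ and have $g(T)\ge2/3$. So the logarithm in the bound of [12] cannot be removed in general, even with unlimited unlabelled data. With labelled data $O(d/\epsilon)$ examples suffice [7].

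### 7.2 Number of calls

**Theorem 17 Black-box conversion is exponential.** *Let $m\ge16$ and $n\ge1$. There are a distribution $G$ and a family of pairs $(T,A_T)$ with the following properties. Each $T$ has $g(T)=1/2$. Each $A_T$ has sample size $m$ and returns $T$ with probability at least $1/2$. Every procedure with $n$ positive examples and at most $\frac1{10}(3/2)^{m/4}$ calls to $A_T$ has, for some pair, relative error above $1/2$ with probability at least $4/5$.*

**Proof.** Let $G$ be uniform on a set $X$ of sufficiently large even size, with $|X|\ge4n$. Let $T$ be a uniformly random half of $X$. The learner $A_T$ returns $T$ if at least $m/4$ distinct instances are labelled negative and all instances so labelled lie outside $T$. Otherwise it returns $\emptyset$.

By Chebyshev's inequality a genuine sample has at least $m/4$ negative examples with probability at least $3/4$. Repetitions are rare for large $X$. So $A_T$ succeeds with probability at least $1/2$.

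Consider the run of the procedure in which every call is answered by $\emptyset$. Its calls and its output $H$ depend only on the positive examples and on independent randomness. Given these, $T$ is uniform among the halves containing the examples. A fixed set of at least $m/4$ instances avoids $T$ with probability at most

$$\left(\frac{|X|/2}{|X|-n}\right)^{m/4}\le(2/3)^{m/4}.$$

Hence this run coincides with the real one with probability at least $9/10$.

Under the same conditioning, $|H\cap T|$ is a constant plus a hypergeometric variable. So the number of instances on which $H$ and $T$ differ has mean $|X|/2+O(n)$ and variance $O(|X|)$. For large $X$ it follows that $\rho(H)>1/2$ with probability at least $9/10$. Averaging over $T$ completes the proof. □

## 8 Results for arbitrary priors

In the U-learning setting of [14] the teacher draws the target from a prior $F$. We can now determine the worst-case cost of withholding negative examples in that setting, leaving running time aside.

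**Definition 18 Positive-only sample cost.** *Call $(F,G)$ $(k,\epsilon)$-learnable if some labelled learner has relative error at most $\epsilon$ with probability at least $0.99$, using a sample size $m$ such that $0<mg(T)\le k$ for all targets of $F$. Let $n^*(k,\epsilon)$ be the least $n$ such that every $(k,\epsilon)$-learnable pair has a positive-only learner, knowing $F$ and $G$, which reaches relative error at most $2\epsilon$ from $n$ examples with probability at least $0.9$. Both probabilities include the choice of $T$.*

**Theorem 19 Order of the sample cost.** *For integers $k\ge2000$ and for $0<\epsilon\le1/800$,*

$$n^*(k,\epsilon)=\Theta\big(k\ln\min(k,1/\epsilon)\big),$$

*with absolute implied constants.*

**Proof.** For the upper bound let $A$ be the labelled learner. By Markov's inequality, with probability at least $0.98$ the target is one on which $A$ succeeds with probability at least $1/2$.

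Put $\epsilon_0=\max(\epsilon,1/(100k))$. Run Algorithm 22 with $\min(k,m)$ in place of $k$, with $\epsilon_0$ in place of $\epsilon$, and with $\eta=1/2$, $\delta=0.01$ and $\hat g=g$. Since $1/\epsilon_0=\min(1/\epsilon,100k)$, this takes $O(k\ln\min(k,1/\epsilon))$ positive examples. By Theorem 12 with $\alpha=\epsilon$, the result $H$ has $\rho(H)\le2\epsilon_0$ with probability at least $0.97$.

If $\epsilon_0=\epsilon$, return $H$. Otherwise draw $m$ fresh instances, label them by $H$, and return the output of $A$. When $\rho(H)\le2\epsilon_0$, the probability that any of these labels is wrong is at most $2\epsilon_0mg(T)\le0.02$. With the true labels $A$ fails with probability at most $0.01$. So the relative error is at most $\epsilon$ with probability at least $0.94$.

For the lower bound use Theorem 16 with

$$q=\left\lfloor\min\Big(\frac k{10},\frac1{4\epsilon}\Big)\right\rfloor\ge200,\qquad d=\left\lfloor\frac k{10q}\right\rfloor .$$

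Then $k/20\le dq\le k/10$, so $mg(T)\le k$. If $1/(4\epsilon)\le k/10$ then $q\ge1/(8\epsilon)$, and the labelled learner exceeds error $\epsilon$ with probability at most $8e^{-10}<0.01$. Otherwise $d=1$, and it is exactly correct with probability at least $1-e^{-10}$. In both cases the pair is $(k,\epsilon)$-learnable.

Since $2\epsilon\le1/(2q)$ and $12/\sqrt q<0.9$, a positive-only learner needs more than $\frac14dq\ln q\ge\frac1{80}k\ln q$ examples. □

## 9 Conclusion

Positive-only compression rests on the idea that a measure of generality can stand in for negative examples. This paper has shown that the idea holds for arbitrary learners, with no restriction on the prior or the hypothesis language. When the instance distribution is available and the labelled learner has small relative error, its accuracy can be nearly matched from positive data. At constant confidence the worst-case cost is a logarithmic factor in the number of positive examples, however rare the target.

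Several questions remain. The constants have not been optimised, and we do not know the best dependence on $\eta$ or whether the factor $(1-\alpha)^{-2}$ is needed. Nothing here shows that polynomial-time U-learnability survives the loss of negative examples. By Theorem 17, an efficient conversion must exploit some property of the learner. It would be useful to know for which ILP systems the search through lists of exceptions can be carried out greedily.

## Appendixes

### A Standard estimates

The first estimate is a form of the Chernoff bound, and follows directly from Bernstein's inequality.

**Lemma 20 Deviation of a count.** *Let $V$ be a sum of independent 0–1 variables with $\mathbb EV\le\mu$, and let $0<t\le1$. Then*

$$\Pr[|V-\mathbb EV|>t\mu]\le2\exp(-t^2\mu/3).$$

**Lemma 21 Number of exception lists.** *For $0<z\le1/2$, at most $z^{-D}e^{3zJ}$ vectors $v\in\mathbb Z^J$ satisfy $\|v\|_1\le D$.*

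**Proof.** Each such vector has $z^{\|v\|_1-D}\ge1$. Summing this expression over all of $\mathbb Z^J$ gives $z^{-D}\big((1+z)/(1-z)\big)^J$. Finally $(1+z)/(1-z)\le e^{3z}$ on $[0,1/2]$. □

### B The conversion algorithm

**Algorithm 22 Learning from positive data with a labelled learner.**

1. Given $A,m,k,\epsilon,\eta,\delta$, compute the parameters of Definition 10.
2. Draw $8\Lambda$ reserves and a separate test set of $n$ positive examples. Draw the unlabelled sample $U$, unless $g$ is evaluated exactly.
3. Let $C=\emptyset$, $Pool=\emptyset$ and $j=L$.
4. Draw $8(j+\Lambda)$ fresh blocks (Definition 4).
5. For each such block $Z$, each reserve $w$ and each non-negative integer vector $\tau$ with $\|\tau-N_Z(C)\|_1\le50Kr_j$, construct $H=H(Z,w,\tau)$ (Definition 5). Add it to $Pool$ with score $(1+52\theta r_j)Q(H)$.
6. Let $C$ be the hypothesis of an entry of least score in $Pool$, breaking ties by order of insertion.
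7. If $j=0$ return $C$. Otherwise let $j=j-1$ and go to step 4.
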